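\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\per}{per}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Herding in Equilibria of the Uniform Rank-Minimizing Mechanism with a Refusal Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study the pure Nash equilibria, under complete information, of the uniform rank-minimizing mechanism when agents may refuse what they are assigned. Call an agent top-focused if her overriding concern is the probability of her first choice. For such agents an equilibrium exists in every market: everyone pads her list with the same objects. Our main result is that no other kind of outcome is possible, provided that capacities are one, objects do not outnumber agents, and some object is the first choice of at least three agents. In every equilibrium, first choices are raffled and the losers are served blindly, except that one loser may get an object of her own choosing. Consider a uniform random market with $n$ top-focused agents and $n$ objects. If all objects are acceptable, then with high probability every equilibrium has average true rank about $n/(2e)$, against a constant under truth-telling. If each agent accepts only $o(n)$ objects, a fraction of about $1/e$ of the objects goes unused. Nevertheless, for arbitrary capacities and utilities, every pure equilibrium attains at least half of the maximum Nash welfare. This bound is tight, and no constant bound survives a ban on refusals.

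\newpage

\section{Introduction}

A clearinghouse that is judged by how many people receive one of their top choices has an obvious procedure available: compute the assignments with the smallest total rank and draw one uniformly at random. This is the uniform rank-minimizing mechanism (hereafter, URM). It performs very well on truthful reports. With $n$ agents, $n$ objects and uniformly random preferences, its expected average rank stays bounded, whereas that of random serial dictatorship grows like $\log n$ (Knuth, 1996; Nikzad, 2022; Ortega and Klein, 2023).

Okumura (2024) shows that truthful reports should not be expected when agents can turn down their assignment. An agent then risks nothing by listing unacceptable objects above her outside option, and she may gain. He also exhibits a market with a Nash equilibrium in which all agents submit one and the same list, and objects that some agents want are refused by others. This example raises the question that we address. \emph{Is such herding one equilibrium among many, or does the mechanism force it? And how much does it cost?}

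We say that an agent is \emph{top-focused} if she values her favorite object so highly that she always prefers a greater chance of receiving it. We first show that, in any market of top-focused agents, there is an equilibrium in which each agent follows her favorite with a common padding list. We call this profile a herd. In the weaker ordinal sense used by Okumura, a herd is an equilibrium for all preferences.

Our main result is a converse. Suppose that agents are top-focused, each object has one copy, there are no more objects than agents, and some object is the favorite of at least three agents. Then \emph{every} pure equilibrium produces a lottery of the herd's form. Each favorite is raffled among those whose favorite it is. A common set of other objects is dealt to the losers uniformly at random, and at most one loser receives an object of her own choosing. In the uniform random market, the average true rank is therefore about $n/(2e)$, which is far worse than under random serial dictatorship.

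The reason is that the URM counts assignments. An agent cannot change the number of ways in which the others are best accommodated when she wins her favorite. She can, however, reduce the number of optimal assignments in which she loses, by naming as her fallbacks the objects that the others need most. Thus everybody wants to be where the crowd is. The difficulty is to rule out several crowds that balance one another. They do exist when no object is the favorite of three agents. We exclude them otherwise by using the equality case of Alexandrov's inequality for permanents.

We then turn to the cost, for arbitrary capacities and utilities. We show that an agent can always obtain an equal share of any object, usually by copying a suitable rival. With the refusal option, she need not fear what else the copied list brings her. It follows that every pure equilibrium attains at least half of the maximum Nash welfare, even when almost all objects are refused. The factor is tight. If refusals are banned, a market can have a unique pure equilibrium that is worse for every agent, by an arbitrarily large factor, than some other assignment. So the refusal option causes waste, but it also limits the loss in welfare.

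\subsection*{Related Literature}

Okumura (2024) is the closest study, and we use his model. His Proposition 3 is the prototype of our herd, for a profile in which all agents have the same favorite. Featherstone (2020) introduces rank-minimizing mechanisms and examines incentives under limited information. Nikzad (2022) proves Bayesian incentive compatibility in uniform markets, and Troyan (2024) proves that manipulations are not obvious. The idea of padding one's list with popular objects is due to Tasnim et al.\ (2024), and Freer et al.\ (2026) examine it experimentally. Bando et al.\ (2025) compute manipulations for a single pessimistic agent. We are not aware of an earlier result that describes or bounds all pure equilibria of the URM in finite markets.

Ortega and Klein (2023) conjecture that strategic behavior does not greatly change the ranks achieved by rank minimization. Our Corollary 1 shows that this fails in their random market for pure equilibria among top-focused agents. It does not address agents who care only about their expected rank.

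Our welfare criterion is the approximate Pareto efficiency of Immorlica et al.\ (2017), strengthened to Nash welfare. By this criterion, the probabilistic serial mechanism loses a factor of order $\log n$ in the worst case even on truthful reports (Immorlica et al., 2017; Garg et al., 2025). Br\^{a}nzei et al.\ (2022) obtain a factor of two for the trading post mechanism. The final summation in our proof is of the kind used in the last two papers. What is new is the share guarantee to which we apply it.

Our tools come from the theory of Lorentzian polynomials (Br\"{a}nd\'{e}n and Huh, 2020) and from the study of equality in Alexandrov's inequalities (Panov, 1987; Shenfeld and van Handel, 2023). Playing first-order conditions against Alexandrov's inequality is the method of Egorychev (1981). Our Lemma 3 is related to the classification by Bapat (1983) of doubly stochastic matrices with equal subpermanents, but its hypothesis compares subpermanents only within blocks of columns.

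\section{Model}

Let $\A$ be a set of $n\geq 3$ agents and $\Ob$ a finite set of object types. Type $o$ has $q_o\geq 1$ copies. The \textbf{null} type $\varnothing\in\Ob$ is the outside option and has $q_\varnothing\geq n$. The other types are \textbf{real}. Agent $a$ reports a strict ranking $p_a$ of $\Ob$, in which $o$ has position $R(o,p_a)$.

A \textbf{deterministic assignment} is a map $y:\A\to\Ob$ that respects the capacities. We write $\Y$ for the set of these maps, and $\Y^*(p)$ for the set of those that minimize $\sum_a R(y(a),p_a)$. An \textbf{assignment} is the matrix $x=(x_{ao})$ of probabilities generated by a lottery over $\Y$. The \textbf{URM} draws uniformly from $\Y^*(p)$, and $f(p)$ denotes the resulting assignment.

Agent $a$ has a one-to-one utility function $u_a$ on $\Ob$ with $u_a(\varnothing)=0$. A type is \textbf{acceptable} to her if its utility is positive. We assume throughout that her \textbf{favorite} type $t_a$ is real. She refuses unacceptable types, so her payoff is
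\[
U_a(x)=\sum_{o\in\Ob}x_{ao}\max\{u_a(o),0\}.
\]
An \textbf{equilibrium} is a profile $p$ at which no agent $a$ can raise $U_a(f(p))$ by changing her report. Okumura (2024) requires only that no deviation be an improvement in the sense of first-order stochastic dominance, after refusals. We call such a profile an \textbf{ordinal equilibrium}. Every equilibrium is an ordinal equilibrium.

Agent $a$ is \textbf{top-focused} if, for all profiles $p$ and $p'$,
\[
f(p)_{at_a}>f(p')_{at_a}\quad\text{implies}\quad U_a(f(p))>U_a(f(p')).
\]
There are finitely many profiles, so this holds whenever $u_a(t_a)$ is large enough relative to her other utilities. How large depends on the size of the market. The condition places no restriction on her ordinal preference.

The agents whose favorite is $o$ are the \textbf{fans} of $o$, and $n_o$ is their number. Agent $a$ is a \textbf{contender} if $n_{t_a}>q_{t_a}$. The number of agents who must go without their favorite is
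\[
L=\sum_{o\in\Ob}\max\{n_o-q_o,0\}.
\]

Finally, we describe the URM from the viewpoint of one agent $a$. Among the deterministic assignments with $y(a)=o$, let $\Y_a(o)$ be the set of those that minimize the total rank of the other agents, and let $V_a(o)$ be that minimum. Put
\[
c_a(o)=V_a(o)-V_a(\varnothing)\geq 0,\qquad N_a(o)=|\Y_a(o)|\geq 1 .
\]
Neither the \textbf{price} $c_a(o)$ nor the count $N_a(o)$ depends on $p_a$. Let $S_a$ be the set of types that minimize the \textbf{score} $R(o,p_a)+c_a(o)$. Then $\Y^*(p)$ is the union of the sets $\Y_a(o)$ over $o\in S_a$. Hence $a$ receives only types in $S_a$, and
\begin{equation}
f(p)_{ao}=\frac{N_a(o)}{\sum_{o'\in S_a}N_a(o')}\qquad\text{for }o\in S_a. \label{prob}
\end{equation}
We say that $a$ can \textbf{secure} $o$ if, given $p_{-a}$, some report gives her $o$ with probability one.

\begin{lemma}
If $f(p)_{ao}>0$ and $R(o,p_a)\geq 2$, then $a$ can secure $o$.
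\end{lemma}

All proofs are collected in the Appendix.

\section{Imitation}

In this section, capacities are arbitrary and utilities play no role. We ask how much of a given type an agent can obtain against fixed reports of the others. The next lemma describes what happens when she copies one of them.

\begin{lemma}
Fix a profile $p$, an agent $a$ and a type $o$. Let $x=f(p)$. For $j\neq a$, let $x^j=f(p_j,p_{-a})$ be the assignment when $a$ copies the report of $j$.
\begin{description}
\item[(i)] $x^j_{ao}\geq x_{jo}/2$ for every $j\neq a$.
\item[(ii)] If $j,b\neq a$, $x_{jo}>0$ and $x_{bo}=0$, then $x^j_{bo}=0$.
\item[(iii)] Every nonempty $K\subseteq\A\setminus\{a\}$ contains an agent $j$ such that $\sum_{i\in K}x^j_{io}\leq |K|\,x^j_{ao}$.
\end{description}
\end{lemma}

Equal treatment of equals ensures that an imitator does as well as the agent whom she copies. It leaves open the possibility that both of them then lose to a third agent, whichever report is copied. Part (iii) excludes this under the URM, and leads to the following guarantee.

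\begin{theorem}
Fix a profile $p$, an agent $a$ and a real type $o$. Let $K$ be the set of agents $b\neq a$ with $f(p)_{bo}>0$.
\begin{description}
\item[(i)] If some member of $K$ does not rank $o$ first, then $a$ can secure $o$.
\item[(ii)] In any case, some report gives $o$ to $a$ with probability at least $\min\{1,\,q_o/(|K|+1)\}$.
\end{description}
\end{theorem}

Thus no padding by the others can deprive a well-informed agent of an equal share. The following example shows that this depends on how ties are broken.

\subsubsection*{Example 1}

Let $\A=\{a_1,a_2,a_3\}$ and $\Ob=\{o,z_2,z_3,\varnothing\}$, with $q_o=1$ and $q_{z_2}=q_{z_3}=2$. Let $p_{a_i}=(o,z_i,\ldots)$ for $i=2,3$. By Theorem 1, $a_1$ can obtain $o$ with probability at least $1/3$ under the URM.

For $a_1$, the price of $o$ is one and all other prices are zero. Whatever she reports, some rank-minimizing assignment therefore denies her $o$. If her report begins with $(o,z_i)$, one such assignment gives $z_i$ to both $a_1$ and $a_i$. Hence a rank-minimizing mechanism can treat equals equally and still never give $o$ to $a_1$ against these reports.

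\section{Herding}

We now construct an equilibrium for arbitrary capacities. If $L=0$, truth-telling gives everyone her favorite, and we count that profile as a herd. Suppose $L\geq 1$. Let $F=\{o:n_o\geq q_o\}$, and let $s_o=q_o-n_o$ be the number of spare copies of $o\notin F$. Choose a set $\{z_1,\ldots,z_h\}\subseteq\Ob\setminus F$, possibly empty, that is maximal under inclusion subject to
\[
d:=L-(s_{z_1}+\cdots+s_{z_h})\geq 1 .
\]
Let $E$ be the set of all remaining types. It contains $\varnothing$.

In a \textbf{herd}, each agent lists her favorite first. She then lists the types of $F$ in any order, then $z_1,\ldots,z_h$ in this order, and then the types of $E$ in her true order, skipping her favorite when it recurs.

\begin{theorem}
In a herd, an agent who is not a contender receives her favorite. A contender $a$ receives her favorite with probability $q_{t_a}/n_{t_a}$. Conditional on missing it, she receives $z_i$ with probability $s_{z_i}/L$, and her best type in $E$ with probability $d/L$. The herd is an equilibrium if every contender $a$ is top-focused or satisfies
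\begin{equation}
\frac{q_{t_a}}{n_{t_a}}\,u_a(t_a)\geq u_a(o)\qquad\text{for all }o\neq t_a. \label{mild}
\end{equation}
For all preferences, the herd is an ordinal equilibrium.
\end{theorem}

Next, we ask what other equilibria there are. As far as favorites are concerned, Theorem 1 gives the answer for all capacities.

\begin{proposition}
Suppose that all agents are top-focused. In every equilibrium, each agent $a$ receives her favorite with probability exactly $\min\{1,q_{t_a}/n_{t_a}\}$, and each contender ranks her favorite first.
\end{proposition}

Proposition 1 would still allow the losers to receive objects that suit them, and this is where the URM outperforms other mechanisms on truthful reports. Our main result shows that, under the stated conditions, at most one loser is treated individually.

\begin{theorem}
Suppose that all agents are top-focused, every real type has one copy, there are at most $n$ real types, and some type has at least three fans. Let $p$ be any equilibrium. Then there are a set $Z$ of at most $L-1$ real types and, for each contender $a$, a type $e_a\notin Z$, none of which is anybody's favorite, such that the URM draws its assignment at $p$ as follows.
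\begin{description}
\item[(a)] Each type that has fans goes to one of them, chosen uniformly and independently. This leaves $L$ losers.
\item[(b)] The types in $Z$ are dealt to distinct losers uniformly at random.
\item[(c)] Each remaining loser $a$ receives $e_a$. If more than one loser remains, then $e_a=\varnothing$ for all $a$.
\end{description}
In particular, $f(p)_{ao}\leq(1-1/n_{t_a})/L$ for every agent $a$ and every real type $o\neq t_a$.
\end{theorem}

The assumption of three fans cannot be dropped.

\subsubsection*{Example 2}

Consider four top-focused agents and four real types with one copy each. The true preferences are
\[
\begin{array}{ll}
a_1:(o_1,o_2,z,z',\varnothing),\qquad & a_2:(o_1,o_2,z',z,\varnothing),\\
a_3:(o_2,o_1,z,z',\varnothing), & a_4:(o_2,o_1,z',z,\varnothing).
\end{array}
\]
Under truth-telling there are two optimal assignments. The losers are either $a_1$ and $a_4$, or $a_2$ and $a_3$. Each loser receives whichever of $z$ and $z'$ she prefers, so the lottery is not of the form in Theorem 3.

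For $a_1$, the types $o_1$ and $o_2$ have price two and the others have price zero. Her counts are $N_{a_1}(o_1)=N_{a_1}(z)=N_{a_1}(z')=1$ and $N_{a_1}(\varnothing)=2$. She can win $o_1$ only by beginning her list with $(o_1,o_2)$, and then her third entry is also in $S_{a_1}$. By (\ref{prob}), the best third entry is $z$. The other agents are in symmetric positions, so truth-telling is an equilibrium.\medskip

In a large random market, a type with three fans is almost always present.

\begin{corollary}
Consider $n$ top-focused agents and $n$ real types with one copy each. Let the agents order the real types independently and uniformly at random. With probability tending to one as $n\to\infty$, the following statements hold.
\begin{description}
\item[(i)] If all real types are acceptable to all agents, then all equilibria yield the same assignment, and its average true rank is $(1+o(1))\,n/(2e)$.
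\item[(ii)] If each agent accepts exactly her $D$ best types, where $1\leq D=o(n)$, then in every equilibrium the expected number of real types that nobody keeps is $(1+o(1))\,n/e$.
\end{description}
\end{corollary}

By contrast, truth-telling yields an expected average rank of at most $2+o(1)$ in case (i) (Ortega and Klein, 2023). Moving $\varnothing$ up to position $D+1$ cannot raise the minimum total rank. In case (ii), truth-telling therefore leaves an expected fraction of at most $(2+o(1))/(D+1)$ of the types unused, which vanishes when $D\to\infty$.

\section{Welfare and the Refusal Option}

We now drop all assumptions on capacities and on the intensity of preferences. The \textbf{Nash welfare} of $x$ is the geometric mean of the payoffs $U_a(x)$.

\begin{theorem}
In every equilibrium $p$, all payoffs are positive and
\[
\sum_{a\in\A}\frac{U_a(x)}{U_a(f(p))}\leq 2n\qquad\text{for every assignment }x.
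\]
Hence $f(p)$ attains at least half of the maximum Nash welfare, and no assignment more than doubles every agent's payoff. Moreover, no agent could more than double her payoff by taking another agent's lottery.
\end{theorem}

The next example shows that the constant in the displayed inequality and in its two consequences is best possible. The loss can be due entirely to strategic behavior.

\subsubsection*{Example 3}

Let the real types be $o,z_1,\ldots,z_n$, with one copy each. Agent $a_i$ values $o$ at $n$ and $z_i$ at $1$, and finds everything else unacceptable. Under truth-telling she receives $o$ with probability $1/n$ and $z_i$ otherwise. Her payoff is $2-1/n$.

Condition (\ref{mild}) holds, so the herd with padding $z_1,\ldots,z_{n-2}$ is an equilibrium. There, $a_i$ receives each of $o$ and $z_i$ with probability $1/n$, and her payoff is $1+1/n$. On average only two of the $n$ agents keep an object, and the ratio of the two payoffs tends to two for every agent.\medskip

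Since the waste comes from refusals, it is natural to try to deter them, as Okumura (2024) discusses. In the game \textbf{without the refusal option}, the payoff of $a$ is $\sum_o x_{ao}u_a(o)$. That game has no bound like the one in Theorem 4.

\begin{proposition}
For every integer $m\geq 2$, there is a market with $m(m+1)$ agents, two real types and $m+1$ real copies in which the games with and without the refusal option have the same unique equilibrium, and the following statements hold.
\begin{description}
\item[(i)] With the refusal option, only two copies are kept on average, although $m+1$ agents accept both types.
\item[(ii)] Without it, all equilibrium payoffs are positive, and some assignment multiplies each of them by at least $m/3$.
\end{description}
\end{proposition}

In this market, an agent can compete for the best object only by listing a second object, which most agents dislike. The ban does not stop them from listing it. It forces them to consume it, and this uses up nearly the whole value of their chance of winning.

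\section{Concluding Remarks}

The case for the URM rests on its use of the entries below the first in each list. Under the assumptions of Theorem 3, competition for first choices makes those entries almost useless for matching objects to agents. The waste found by Okumura (2024) then cannot be avoided by coordinating on a better pure equilibrium. How serious this is depends on the criterion. The loss is unbounded in ranks or in objects used, but at most a factor of two in Nash welfare, as long as agents remain free to refuse.

Our results concern pure strategies and complete information. We prove existence only under the conditions of Theorem 2, so for other utilities Theorem 4 applies to whatever pure equilibria there are. We do not know whether a constant bound holds for mixed or Bayesian equilibria. We also leave open whether Theorem 3 extends to larger capacities or to a surplus of objects.

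\section*{References}

\begin{description}
\item Bando, K., Kokubo, N., Matsui, T. 2025. A polynomial-time algorithm for strategic manipulations in weight-minimizing assignment mechanisms. SSRN 5053175.

\item Bapat, R.B. 1983. Doubly stochastic matrices with equal subpermanents. Linear Algebra and its Applications 51, 1--8.

\item Br\"{a}nd\'{e}n, P., Huh, J. 2020. Lorentzian polynomials. Annals of Mathematics 192, 821--891.

\item Br\^{a}nzei, S., Gkatzelis, V., Mehta, R. 2022. Nash social welfare approximation for strategic agents. Operations Research 70, 402--415.

\item Demange, G. 1982. Strategyproofness in the assignment market game. Mimeo, \'{E}cole Polytechnique.

\item Egorychev, G.P. 1981. The solution of van der Waerden's problem for permanents. Advances in Mathematics 42, 299--305.

\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker objective. Working paper.

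\item Freer, M., Klein, T., Ortega, J. 2026. Experimental school choice with parents. arXiv:2603.24615.

\item Garg, J., Tao, Y., V\'{e}gh, L.A. 2025. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359.

\item Immorlica, N., Lucier, B., Weyl, E.G., Mollner, J. 2017. Approximate efficiency in matching markets. Proceedings of WINE 2017.

\item Knuth, D.E. 1996. An exact analysis of stable allocation. Journal of Algorithms 20, 431--442.

\item Lehmann, B., Xiao, J. 2017. Correspondences between convex geometry and complex geometry. \'{E}pijournal de G\'{e}om\'{e}trie Alg\'{e}brique 1.

\item Leonard, H.B. 1983. Elicitation of honest preferences for the assignment of individuals to positions. Journal of Political Economy 91, 461--479.

\item Lov\'{a}sz, L., Plummer, M.D. 1986. Matching Theory. North-Holland.

\item Mendelsohn, N.S., Dulmage, A.L. 1958. Some generalizations of the problem of distinct representatives. Canadian Journal of Mathematics 10, 230--241.

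\item Nikzad, A. 2022. Rank-optimal assignments in uniform markets. Theoretical Economics 17, 25--55.

\item Okumura, Y. 2024. Strategic analysis of fair rank-minimizing mechanisms with agent refusal option. arXiv preprint, first version August 2024.

\item Ortega, J., Klein, T. 2023. The cost of strategy-proofness in school choice. Games and Economic Behavior 141, 515--528.

\item Panov, A.A. 1987. On some properties of mixed discriminants. Mathematics of the USSR-Sbornik 56, 279--293.

\item Shenfeld, Y., van Handel, R. 2023. The extremals of the Alexandrov--Fenchel inequality for convex polytopes. Acta Mathematica 231, 89--204.

\item Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M. 2024. Strategic manipulation of preferences in the rank minimization mechanism. Autonomous Agents and Multi-Agent Systems 38, 44.

\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing mechanisms. Journal of Mathematical Economics 113, 103015.
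\end{description}

\newpage

\section*{Appendix}

\subsection*{Preliminaries}

Let $\pi$ be a nonnegative vector on $\Ob$ with $\pi(\varnothing)=0$, and let $\theta_b(\pi)=\min_o[R(o,p_b)+\pi(o)]$. Agent $b$ \textbf{demands} the types that attain this minimum. A type is \textbf{priced} if $\pi(o)>0$. Every $y\in\Y$ with $y(a)=o$ satisfies
\begin{equation}
\sum_{b\neq a}R(y(b),p_b)\geq\sum_{b\neq a}\theta_b(\pi)-\sum_{o'\in\Ob}q_{o'}\pi(o')+\pi(o). \label{dual}
\end{equation}
Equality holds if and only if every $b\neq a$ receives a type that she demands and every priced type is full.

We use four known results. The first says that the marginal contributions of the objects in an assignment market are competitive prices. We apply it to the market without $a$.

\begin{fact}[Demange, 1982; Leonard, 1983]
If every real type has one copy, then $V_a(\varnothing)=\sum_{b\neq a}\theta_b(c_a)-\sum_o c_a(o)$.
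\end{fact}

\begin{fact}[Mendelsohn and Dulmage, 1958]
In a bipartite graph, if one matching covers a given set of vertices on the left and another covers a given set on the right, then some matching covers both sets.
\end{fact}

\begin{fact}[Br\"{a}nd\'{e}n and Huh, 2020]
Let $G(\tau)=\sum\tau^\alpha/\alpha!$, where the sum is over the integer vectors $0\leq\alpha\leq q$ with $\sum_o\alpha_o=n$. Differentiating $G$ in any $n-2$ nonnegative directions gives a quadratic form with at most one positive eigenvalue.
\end{fact}

This follows from their Theorem 3.10 and Corollary 2.11, because the set of these vectors $\alpha$ is M-convex.

\begin{fact}[Alexandrov's inequality and its equality case]
Let $\ell\geq 2$, and let $Q$ be a nonnegative $\ell\times(\ell-2)$ matrix in which any $k\geq 1$ columns together have nonzero entries in at least $k+2$ rows. Let $v,v'$ be nonnegative columns with $\per(v,v',Q)>0$. Then
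\[
\per(v,v',Q)^2\geq\per(v,v,Q)\per(v',v',Q),
\]
with equality only if $v$ and $v'$ are proportional.
\end{fact}

For $\ell=2$ this is elementary. For $\ell\geq 3$ it is Theorem 1.1 and Corollary 2.16 of Shenfeld and van Handel (2023), applied to the axis-parallel boxes whose side lengths are the columns; see also Panov (1987). Indeed, the mixed volume of such boxes is the permanent divided by $\ell!$, the condition on $Q$ is their supercriticality, and all coordinate directions are extreme by their Lemma 2.3.

\subsection*{Proof of Lemma 1}

We have $o\in S_a$. Moving $o$ to the top of $p_a$ strictly lowers its score and lowers no other score. Thus $o$ becomes the unique minimizer.

\subsection*{Proof of Lemma 2}

For vectors $v_b\in\mathbb{R}^{\Ob}$, one for each agent, define
\[
\Phi\big((v_b)_{b\in\A}\big)=\sum_{y\in\Y}\prod_{b\in\A}v_b(y(b)).
\]
This symmetric multilinear form is the derivative of $G$ in the $n$ directions $v_b$. Fix $n-2$ of its arguments at nonnegative vectors, and let $B$ be the remaining bilinear form. It has nonnegative entries. By Fact 3,
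\begin{equation}
B(v,v)>0\text{ and }B(v,\xi)=0\quad\text{imply}\quad B(\xi,\xi)\leq 0. \label{hodge}
\end{equation}
For nonnegative $v,v',v''$, we also have
\begin{equation}
B(v,v)B(v',v'')\leq 2B(v,v')B(v,v''). \label{rkt}
\end{equation}
This is known as a reverse Khovanskii--Teissier inequality (Lehmann and Xiao, 2017). To verify it, we may assume $B(v,v)>0$. Write $v'=\alpha'v+\xi'$ and $v''=\alpha''v+\xi''$ with $B(v,\xi')=B(v,\xi'')=0$, so that $\alpha',\alpha''\geq 0$. Since $B(v',v')\geq 0$, we have $-B(\xi',\xi')\leq\alpha'^2B(v,v)$, and similarly for $\xi''$. By (\ref{hodge}), the Cauchy--Schwarz inequality applies to $-B$ and gives $|B(\xi',\xi'')|\leq\alpha'\alpha''B(v,v)$. Thus $B(v',v'')\leq 2\alpha'\alpha''B(v,v)$, which is (\ref{rkt}).

Now let $\varepsilon>0$ and $v_b(o')=\varepsilon^{R(o',p_b)-R(o,p_b)}$, so that $v_b(o)=1$. Draw $y\in\Y$ with probability proportional to $\prod_b v_b(y(b))$. Then $b$ receives $o$ with probability $\Phi(\delta,v_{-b})/\Phi(v)$, where $\delta$ is the unit vector of $o$. As $\varepsilon\to 0$, this lottery converges to that of the URM. When $a$ copies $j$, the vector $v_a$ is replaced by $v_j$. Until we take limits, $x$ and $x^j$ denote the probabilities for a fixed $\varepsilon$.

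(i) Let $B=\Phi(\cdot,\cdot,v_{-\{a,j\}})$. By (\ref{rkt}),
\[
x^j_{ao}=\frac{B(\delta,v_j)}{B(v_j,v_j)}\geq\frac{B(\delta,v_a)}{2B(v_j,v_a)}=\frac{x_{jo}}{2}.
\]
Let $\varepsilon\to 0$.

(ii) The hypotheses imply $b\neq j$. Let $B=\Phi(\delta,\cdot,\cdot,v_{-\{a,b,j\}})$. By (\ref{rkt}), $B(v_j,v_j)B(v_a,v_b)\leq 2B(v_j,v_a)B(v_j,v_b)$. Dividing by $\Phi(v)\Phi(v_j,v_{-a})$ gives $x^j_{bo}\,x_{jo}\leq 2x_{bo}\,x^j_{ao}$. Let $\varepsilon\to 0$.

(iii) For $i,j\in K$, let
\[
w_{ij}=\frac{x^j_{io}}{x^j_{ao}}=\frac{\Phi(\delta,v_j,v_{-\{a,i\}})}{\Phi(\delta,v_{-a})}>0 .
\]
Note that $w_{ii}=1$. By Perron's theorem, there are $\rho>0$ and a positive vector $\lambda$ such that $\sum_j w_{ij}\lambda_j=\rho\lambda_i$ for all $i\in K$. Let $\bar v=\sum_{l\in K}\lambda_lv_l$.

Fix $i\neq j$ in $K$, and let $B=\Phi(\delta,\cdot,\cdot,v_{-\{a,i,j\}})/\Phi(\delta,v_{-a})$. Then $B(v_l,v_j)=w_{il}$ and $B(v_l,v_i)=w_{jl}$ for all $l\in K$. Hence $B(\bar v,v_j)=\rho\lambda_i$ and $B(\bar v,v_i)=\rho\lambda_j$. So $\xi=\lambda_iv_i-\lambda_jv_j$ satisfies $B(\bar v,\xi)=0$. Since $B(\bar v,\bar v)>0$, (\ref{hodge}) gives $B(\xi,\xi)\leq 0$, that is,
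\[
w_{ij}\frac{\lambda_j}{\lambda_i}+w_{ji}\frac{\lambda_i}{\lambda_j}\leq 2 .
\]
Summing over pairs and adding the diagonal terms, we obtain $|K|\rho=\sum_{i,j}w_{ij}\lambda_j/\lambda_i\leq|K|^2$. Therefore
\[
\sum_j\lambda_j\sum_iw_{ij}=\rho\sum_i\lambda_i\leq|K|\sum_j\lambda_j,
\]
and $\sum_iw_{ij}\leq|K|$ for some $j$. As $K$ is finite, one $j$ works along a sequence $\varepsilon\to 0$.

\subsection*{Proof of Theorem 1}

(i) Suppose that $j\in K$ does not rank $o$ first. By Lemma 2(i), $a$ receives $o$ with positive probability when she reports $p_j$. Now apply Lemma 1.

(ii) First, suppose $|K|<q_o$. In any $y\in\Y^*(p)$, the others leave a copy of $o$ available for $a$. Hence $c_a(o)\leq c_a(o')$ for all $o'\in S_a$. Let $a$ move $o$ to the top of her list. Its score becomes $1+c_a(o)$, which is at most the old minimum. Any other type in the old set $S_a$ now has position at least two, so its score is higher than that of $o$. Any other type outside that set has a score above the old minimum. Thus $a$ secures $o$.

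Second, suppose $|K|\geq q_o$. By (i), we may assume that all members of $K$ rank $o$ first. Let $a$ copy the agent $j$ given by Lemma 2(iii). More than $q_o$ agents now rank $o$ first, so $o$ is full in every optimal assignment. By Lemma 2(ii), only members of $K\cup\{a\}$ receive it. Hence
\[
q_o=x^j_{ao}+\sum_{i\in K}x^j_{io}\leq(|K|+1)\,x^j_{ao}.
\]

\subsection*{Proof of Theorem 2}

The case $L=0$ is immediate, so let $L\geq 1$. Put $T=|F|+h+1$. Define $\pi=T-1$ on $F$, $\pi(z_i)=h+1-i$, and $\pi=0$ on $E$. At these prices, an agent whose favorite is in $F$ demands exactly her favorite, $z_1,\ldots,z_h$, and her $T$th entry, which lies in $E$. Any other agent demands only her favorite, because $R+\pi$ is at most $h+1<T$ there and at least $T$ elsewhere. By maximality, $s_o\geq d$ for all $o\in E$. Thus any $d$ losers can receive any types in $E$.

Fix a contender $a$. For every $o$, some $y$ with $y(a)=o$ attains equality in (\ref{dual}). To construct it, give every agent whose favorite is outside $F$ that favorite. Give $o$ to $a$, and fill the remaining copies of each type in $F$ with its fans other than $a$. This is possible since $n_{t_a}>q_{t_a}$. Exactly $L$ fans of types in $F$ are left outside $F$, including $a$ if $o\notin F$. Use those who are still unassigned to fill $z_1,\ldots,z_h$, and give the rest their $T$th entries.

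It follows that $c_a=\pi$. Moreover, $\Y^*(p)$ consists of the assignments in which everyone receives a type that she demands and all priced types are full. Such an assignment amounts to a choice of $q_o$ winners among the fans of each $o\in F$, and a division of the $L$ losers into labeled groups of sizes $s_{z_1},\ldots,s_{z_h},d$. This gives the stated probabilities. They do not depend on which types of $E$ the agents put in position $T$.

Now consider any report of $a$ that gives her $t_a$ with positive probability. Only $T-1$ types are priced, so her minimum score is at most $T$. The score of $t_a$ is at least $T$. Hence she ranks $t_a$ first, and her $j$th entry has price at least $T-j$ for every $j$. This forces her first $|F|$ entries to be the types of $F$, and her next $h$ entries to be $z_1,\ldots,z_h$ in this order. The only change that she can make to her lottery is to replace her best type in $E$ by another one, which does not help her.

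A report that gives $t_a$ probability zero is worse for a top-focused agent. Under (\ref{mild}) it is no better, since it pays at most $\max_{o\neq t_a}u_a(o)$. Agents who are not contenders already have their favorites. Thus the herd is an equilibrium.

Finally, the herd depends only on ordinal preferences, and these can always be represented by utilities that satisfy (\ref{mild}). So it is always an ordinal equilibrium.

\subsection*{Proof of Proposition 1}

In equilibrium, each agent maximizes the probability of her favorite. By Theorem 1, this probability is positive. Call an agent \emph{uncertain} if it is less than one. An uncertain agent cannot secure her favorite, so she ranks it first by Lemma 1.

Suppose that $o$ has an uncertain fan $a$. By Theorem 1(i), every other agent $b$ with $f(p)_{bo}>0$ ranks $o$ first. Then $t_b=o$, since otherwise $b$ would be uncertain and would rank $t_b$ first. Thus only fans receive $o$. By Theorem 1(ii), each of them receives it with probability at least $\min\{1,q_o/n_o\}$. Since $a$ is uncertain, $n_o>q_o$. These $n_o$ probabilities sum to at most $q_o$, so each equals $q_o/n_o$.

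If $o$ has no uncertain fan, then all its fans receive it surely, and $n_o\leq q_o$.

\subsection*{Proof of Theorem 3}

We reduce the theorem to the following lemma, which is proved afterwards. Let $M(a|z)$ denote the matrix $M$ without row $a$ and column $z$.

\begin{lemma}
Let $M$ be a square matrix of zeros and ones. Suppose that its columns are partitioned into a top block and further blocks called tiers, and that every row has exactly one $1$ in each block. Suppose also that
\begin{description}
\item[(M1)] $\per M(a|z)>0$ for all $a$ and $z$;
\item[(M2)] $\per M(a|z)\leq\per M(a|z')$ whenever $M_{az}=1$ and $z,z'$ are in the same tier;
\item[(M3)] some top column contains at least three ones.
\end{description}
Then every tier consists of a single column.
\end{lemma}

Fix an equilibrium $p$. Let $\C$ be the set of contenders. For $a\in\C$, call the elements of $S_a$ her \textbf{picks}, and let $\Omega=\bigcup_{a\in\C}S_a$. By Proposition 1, each contender ranks her favorite first and cannot secure it, and that type is a pick only of its fans. Every other agent is \textbf{sure}: she receives her favorite, which we call her \textbf{home}, throughout $\Y^*(p)$. No home belongs to $\Omega$. When we speak of matchings, we give each agent her own copy of $\varnothing$.\medskip

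\noindent\textbf{Step 1: All contenders face the same prices.} By Fact 1, an assignment with $y(a)=o$ belongs to $\Y_a(o)$ if and only if it attains equality in (\ref{dual}) for $\pi=c_a$.

For $a\in\C$, the favorite $t_a$ maximizes $c_a$. Suppose instead that $c_a(o)>c_a(t_a)$. Then $o$ is priced, so in any member of $\Y_a(\varnothing)$ it is held by some $b\neq a$ who demands it. Thus $R(o',p_b)+c_a(o')\geq 1+c_a(o)$ for all $o'$. By reporting $p_b$ with $t_a$ moved to the top, $a$ would secure $t_a$, a contradiction.

Let $a,b\in\C$ be distinct, and apply (\ref{dual}) to $a$ with $\pi=c_b$. In any $y\in\Y^*(p)$, everyone receives a type that she demands at $c_b$, and all priced types are full. Since some such $y$ has $y(a)=t_a$, the bound is attained for $o=t_a$. Hence, for all $o$,
\[
c_a(o)-c_a(t_a)\geq c_b(o)-c_b(t_a)\geq c_b(o)-c_b(t_b).
\]
By symmetry, the two outer expressions are equal. Taking $o=\varnothing$ gives $c_a(t_a)=c_b(t_b)$, and so $c_a=c_b$.

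Write $c$ for this common vector and $T=1+\max_oc(o)$. From now on, demands and prices refer to $c$. A contender demands exactly her picks. They have score $T$, so they have distinct prices. An assignment is in $\Y^*(p)$ if and only if everyone receives a type that she demands and all priced types are full.\medskip

\noindent\textbf{Step 2: Tiers.} Let $z\neq t_a$ be a pick of $a$. Its position is $j=T-c(z)$. Any other type $z'$ with the same price is ranked below $z$. Interchanging the two in $p_a$ replaces $z$ by $z'$ in $S_a$. Since $a$ is top-focused, (\ref{prob}) gives
\begin{equation}
N_a(z)\leq N_a(z')\qquad\text{whenever }c(z')=c(z). \label{light}
\end{equation}

Moreover, every contender $b$ has a pick with price $c(z)$. Otherwise the first $j$ entries of $p_b$ would all have prices above $c(z)$. One of them, say $o$, would be ranked below position $j$ by $a$. After interchanging $o$ and $z$ in $p_a$, both would have scores above $T$. This would remove $z$ from $S_a$ and change nothing else in $S_a$, which raises the probability of $t_a$.

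We group the types in $\Omega$ that are not favorites into \textbf{tiers} according to their price. Each contender has exactly one pick in each tier.\medskip

\noindent\textbf{Step 3: If $a\in\C$, $z\in\Omega$ and $y\in\Y_a(z)$, then all sure agents are at home in $y$.} Note that in $y$ all contenders receive types in $\Omega$. Fix $y^0\in\Y^*(p)$.

First, suppose $\varnothing\notin\Omega$. The contenders receive distinct types in $\Omega$. There are $n-|\C|$ homes and at most $n$ real types, so $|\Omega|=|\C|$. Thus the contenders fill $\Omega$ in both $y$ and $y^0$. Assigning them as in $y^0$, and the sure agents as in $y$, gives a member of $\Y^*(p)$. So the sure agents are at home.

Second, suppose that $\varnothing$ is a pick of some contender $b$. We observe that, for each real $o\in\Omega$, the contenders can be matched to picks so that $o$ is unused and all other priced types in $\Omega$ are used. Indeed, taking a member of $\Y_b(o)$ and moving $b$ to $\varnothing$ matches all contenders to picks other than $o$. Also, $y^0$ matches all priced types in $\Omega\setminus\{o\}$ to contenders. The observation follows from Fact 2.

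Suppose that some sure agents are not at home in $y$. Draw an arrow from each of them to the agent whose home she occupies, if there is one. The arrows form disjoint cycles and paths, where a path may be a single agent. Choose a cycle or a maximal path. For a path, the home of the first agent is empty in $y$, so it has price zero, and the last agent holds a type $o$ that is not a home.

Assign the chosen agents as in $y$, and all other sure agents to their homes. Assign the contenders as in $y^0$, unless we chose a path whose $o$ is a real type in $\Omega$. In that case, use the matching from the observation. Everyone now receives a type that she demands. All priced types are full, because each of them is a home or lies in $\Omega$. We have obtained a member of $\Y^*(p)$ in which a sure agent is not at home, a contradiction.\medskip

\noindent\textbf{Step 4: The tier of price zero when $\varnothing\in\Omega$.} Every member of $\Y^*(p)$ assigns the same number $d\geq 1$ of contenders to this tier, namely $|\C|$ minus the number of priced types in $\Omega$. We show that either $d=1$ or the tier is $\{\varnothing\}$.

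Let $\varnothing$ be a pick of $b$, and let $z$ be a real type of price zero. Moving $b$ from $z$ to $\varnothing$ maps $\Y_b(z)$ one-to-one into the set of members of $\Y_b(\varnothing)$ that leave $z$ unused. By (\ref{light}), it follows that
\begin{equation}
N_b(z)=N_b(\varnothing), \label{zero}
\end{equation}
and that no member of $\Y_b(\varnothing)$ uses $z$. Hence no member of $\Y^*(p)$ uses both $\varnothing$ and a real type in this tier.

Suppose that $d\geq 2$ and that the tier contains a real type. Then some $y\in\Y^*(p)$ uses $d$ real types in the tier, and some $y'\in\Y^*(p)$ uses $d$ copies of $\varnothing$. Their symmetric difference contains $d$ disjoint alternating paths, each joining one of these real types to a copy of $\varnothing$. Switching $y$ along just one path gives a member of $\Y^*(p)$ that uses both kinds, a contradiction.\medskip

\noindent\textbf{Step 5: The matrix.} Let $M$ have rows $\C$ and columns $\Omega$, with $M_{az}=1$ if $z$ is a pick of $a$. If $\varnothing\in\Omega$, replace the tier of price zero by $d$ artificial columns of ones, each of which forms a tier by itself. In both cases $M$ is square. Its top block consists of the contenders' favorites, and (M3) holds by assumption.

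Let $z$ be a column that is not artificial. By Steps 1 and 3, the members of $\Y_a(z)$ correspond to the matchings of $\C\setminus\{a\}$ to picks that avoid $z$ and use all other priced types in $\Omega$. If $\varnothing\notin\Omega$, this gives $\per M(a|z)=N_a(z)$. If $\varnothing\in\Omega$, then by Step 4 the $d$ contenders in the tier of price zero never conflict, and so $\per M(a|z)=d!\,N_a(z)$. Thus (\ref{light}) gives (M2), and $N_a(z)\geq 1$ gives (M1) for these columns. For an artificial column, (M1) holds because $a$ receives her pick of price zero in some member of $\Y^*(p)$.

By Lemma 3, each of the $L$ columns outside the top block is a column of ones. If $\varnothing\notin\Omega$, let $e_a$ be one of these types, the same for all $a$, and let $Z$ consist of the others. If $\varnothing\in\Omega$, let $Z$ consist of the $L-d$ such columns that are not artificial, and let $e_a$ be the pick of $a$ with price zero. The members of $\Y^*(p)$ are exactly the possible results of (a)--(c), and the URM draws them uniformly. The second sentence of (c) follows from Step 4.

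\subsection*{Proof of Lemma 3}

Let $M$ have order $\nu$. For a set $I$ of columns, let $\Gamma(I)$ be the set of rows that have a one in $I$. We write $\Gamma(z)$ for $\Gamma(\{z\})$. For every nonempty proper set $I$ of columns,
\begin{equation}
|\Gamma(I)|\geq|I|+1. \label{hall}
\end{equation}
Indeed, take $z\notin I$. By (M1), $I$ can be matched into $\Gamma(I)\setminus\{a\}$ for every row $a$. We call a nonempty proper set \textbf{critical} if equality holds in (\ref{hall}). The next claim, and the contraction that follows it, are standard devices in matching theory (Lov\'{a}sz and Plummer, 1986).

\begin{claim}
Let $I$ and $J$ be critical. Suppose that $\Gamma(I)$ meets $\Gamma(J)$ and that $I\cup J$ is proper. Then $I\cup J$ is critical, $|\Gamma(I)\cap\Gamma(J)|=|I\cap J|+1$, and $I\cap J$ is critical or empty.
\end{claim}

\textbf{Proof.} We have $|\Gamma(I)\cap\Gamma(J)|\geq|I\cap J|+1$. This is the assumption if $I\cap J$ is empty, and otherwise it follows from (\ref{hall}) and $\Gamma(I\cap J)\subseteq\Gamma(I)\cap\Gamma(J)$. On the other hand,
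\[
|I\cup J|+1\leq|\Gamma(I\cup J)|=|I|+|J|+2-|\Gamma(I)\cap\Gamma(J)|.
\]
So equality holds throughout. \textbf{Q.E.D.}\medskip

Let $w\neq w'$ be columns in the same tier. Consider the maximal sets among the critical sets that avoid $w$ and $w'$. By Claim 1, their sets of rows are pairwise disjoint, and hence so are the sets themselves. We call such a set $V$ an \textbf{arm} of $(w,w')$ if $\Gamma(V)$ meets $\Gamma(w)\cup\Gamma(w')$.

\begin{claim}
(i) Every row in $\Gamma(w)\cup\Gamma(w')$ lies in $\Gamma(V)$ for some arm $V$. For every arm $V$, the set $\Gamma(V)$ meets both $\Gamma(w)$ and $\Gamma(w')$.

(ii) If $I$ is critical, $w\in I$ and $w'\notin I$, then every column outside $I\cup\{w'\}$ lies in an arm.
\end{claim}

\textbf{Proof.} (i) Let $B(v,v')$ be the permanent of $M$ with columns $w,w'$ replaced by $v,v'$. Let $\mu,\mu'$ be the original columns. Expanding along a column and using (M2),
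\[
B(\mu,\mu)=\sum_{a\in\Gamma(w)}\per M(a|w')\geq\sum_{a\in\Gamma(w)}\per M(a|w)=B(\mu,\mu')>0 .
\]
Likewise, $B(\mu',\mu')\geq B(\mu,\mu')$.

Partition the rows into classes. For each maximal critical set $V$ that avoids $w$ and $w'$, the set $\Gamma(V)$ is a class. Every other row is a class by itself. For $a\in\Gamma(V)$, let $\beta_a$ be the number of perfect matchings between $\Gamma(V)\setminus\{a\}$ and $V$. It is positive by (\ref{hall}) and Hall's theorem. For the other rows, let $\beta_a=1$. For a column $v$, let $\hat v$ be the vector whose entry for a class is the sum of $\beta_av_a$ over that class.

Let $\ell$ be the number of classes. There are $\ell-2$ columns of $M$ outside $\{w,w'\}$ and the sets $V$. Let $Q$ consist of their images under $v\mapsto\hat v$. In any nonzero term of the permanent, exactly one row of each class $\Gamma(V)$ is matched outside $V$. Therefore
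\[
B(v,v')=\per(\hat v,\hat v',Q).
\]

Suppose that some $k\geq 1$ columns of $Q$ met at most $k+1$ classes. These columns, together with the sets $V$ of those classes, would form a critical set that avoids $w$ and $w'$ and is contained in no maximal one. This is impossible, so Fact 4 applies. By the first paragraph, its inequality holds with equality. Hence $\hat\mu$ and $\hat\mu'$ are proportional, and a class meets $\Gamma(w)$ if and only if it meets $\Gamma(w')$. No single row lies in both sets, because $w$ and $w'$ are in the same tier. This proves (i).

(ii) For every arm $V$, the set $\Gamma(V)$ meets $\Gamma(w)\subseteq\Gamma(I)$. By repeated use of Claim 1, the union $J$ of $I$ and all the arms is critical. By (i), $\Gamma(w')\subseteq\Gamma(J)$. So $|\Gamma(J\cup\{w'\})|=|J\cup\{w'\}|$. By (\ref{hall}), $J\cup\{w'\}$ is the set of all columns. \textbf{Q.E.D.}\medskip

Let $t$ be a top column with at least three ones. By (\ref{hall}), every column has at least two ones. So $M$ has more than $2\nu$ ones, and there are at least two tiers. Call a critical set $I$ \textbf{small} if some row is outside $\Gamma(I)$. Arms are small, since they have at most $\nu-2$ columns. Toward a contradiction, suppose that some tier has at least two columns.

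First, we show that $t$ lies in a small critical set. Take $b\in\Gamma(t)$. Pair the column of $b$ in that tier with another column of the tier. By Claim 2(i), $b\in\Gamma(V)$ for some arm $V$ of this pair. If $t\in V$, we are done. Otherwise $b$ has a one in a column $z\in V$ that belongs to a tier. A row outside $\Gamma(V)$ has a one in a column $z'\notin V$ of the same tier. By Claim 2(ii), $t$ lies in an arm of $(z,z')$.

Second, we find a pair with at least three arms. Let $I$ be minimal among the small critical sets that contain $t$. If $I$ consisted of top columns, we would have $|\Gamma(I)|\geq 2|I|+1$. So $I$ contains a column $w$ of some tier. Take a row $a\notin\Gamma(I)$, and let $w'\notin I$ be its column in that tier. Let $V_1,\ldots,V_r$ be the arms of $(w,w')$. By Claim 2(ii),
\begin{equation}
\text{every column lies in }I\cup V_1\cup\cdots\cup V_r\cup\{w'\}. \label{cover}
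\end{equation}
No $V_i$ contains $t$. Otherwise, by Claim 1, $I\cap V_i$ would be a small critical set that contains $t$ and omits $w$, contrary to minimality. Thus $\{w,w'\}\cup V_1\cup\cdots\cup V_r$ is proper. It has $2+\sum_i|V_i|$ columns, and by Claim 2(i) they meet $r+\sum_i|V_i|$ rows. By (\ref{hall}), $r\geq 3$.

Third, we derive the contradiction. Let $z$ be the column of row $a$ in a tier other than that of $w$. By (\ref{cover}), $z$ lies in an arm, say $V_1$. Take a row in $\Gamma(V_2)$, and let $z'$ be its column in the tier of $z$. Then $z'\notin V_i$ for $i\neq 2$. Apply Claim 2(ii) to the pair $(z,z')$ and the critical set $V_1$. It shows that $t$ lies in an arm $W$ of $(z,z')$, and that $w'$ lies in an arm $W'$ of $(z,z')$.

The set $I\cup W$ omits $z$, so $I\cap W$ is critical by Claim 1. By minimality, $I\subseteq W$. In particular, $w\in W$. For $i\geq 3$, the critical set $V_i$ avoids $z$ and $z'$. Its rows meet both $\Gamma(w)\subseteq\Gamma(W)$ and $\Gamma(w')\subseteq\Gamma(W')$. By Claim 1 and the maximality of arms, $V_i\subseteq W\cap W'$. Since $r\geq 3$, we get $W=W'$. By (\ref{cover}), $W$ contains every column outside $V_1\cup V_2$.

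Let $J=V_1\setminus W$. This set contains $z$. The set $V_1\cup W$ omits $z'$, and $\Gamma(V_1)$ meets $\Gamma(w)\subseteq\Gamma(W)$. By Claim 1,
\[
|\Gamma(V_1)\setminus\Gamma(W)|=(|V_1|+1)-(|V_1\cap W|+1)=|J| .
\]
These $|J|$ rows have no ones in $W$ or in $V_2$, so all their ones are in $J$. Hence the $\nu-|J|$ columns outside $J$ meet at most $\nu-|J|$ rows. This contradicts (\ref{hall}).

\subsection*{Proof of Corollary 1}

The favorites are $n$ independent uniform draws from $n$ types. By standard occupancy estimates, with probability tending to one some type has at least three fans and $L=(1+o(1))\,n/e$. Theorem 3 then applies. Exactly $L$ real types have no fans.

(i) Suppose that a contender $b$ receives $\varnothing$ in some $y\in\Y^*(p)$. Then some real type $z$ is unused in $y$, so it has price zero. By (\ref{zero}), interchanging $z$ and $\varnothing$ in $p_b$ transfers to $z$ her probability of $\varnothing$ and leaves her other probabilities unchanged. This is profitable. Hence $\varnothing\notin\Omega$. By Step 5, the $L$ types without fans are dealt uniformly to the $L$ losers, which determines $f(p)$.

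Let $\rho_a$ be the mean true rank of these $L$ types for $a$. The average true rank is
\[
\frac1n\sum_{a\in\A}\left[\frac{1}{n_{t_a}}+\Big(1-\frac{1}{n_{t_a}}\Big)\rho_a\right].
\]
Given the favorites, the variables $\rho_a$ are independent, lie in $[2,n]$, and have mean $(n+2)/2$. Since $\sum_a(1-1/n_{t_a})=L$, the average true rank has conditional mean $1+L/2$ and conditional variance at most $n$. Now apply Chebyshev's inequality.

(ii) All $n-L$ favorites are kept. By Theorem 3, the expected number of other types that are kept is at most $\sum_a(D-1)(1-1/n_{t_a})/L=D-1$.

\subsection*{Proof of Theorem 4}

Let $k_o$ be the number of agents who rank $o$ first at $p$. By Theorem 1, any agent $a$ can obtain any real type $o$ with probability at least
\[
\min\Big\{1,\frac{q_o}{k_o+1}\Big\}\geq\frac{q_o}{q_o+k_o}.
\]
Whatever else she is assigned, she can refuse it. Since $p$ is an equilibrium,
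\[
\max\{u_a(o),0\}\leq\Big(1+\frac{k_o}{q_o}\Big)U_a(f(p))\qquad\text{for all }o\in\Ob .
\]
Taking $o=t_a$ shows that $U_a(f(p))>0$. For every assignment $x$,
\[
\sum_a\frac{U_a(x)}{U_a(f(p))}\leq\sum_{a,o}x_{ao}\Big(1+\frac{k_o}{q_o}\Big)\leq n+\sum_ok_o=2n .
\]
The bound on Nash welfare follows from the inequality of arithmetic and geometric means. Finally, by Lemma 2(i), copying $j$ gives $a$ at least half of $j$'s probability of every type. This proves the last statement.

\subsection*{Proof of Proposition 2}

Let $n=m(m+1)$ and $\Ob=\{o_1,o_2,\varnothing\}$, with $q_{o_1}=1$ and $q_{o_2}=m$. There are $m+1$ \emph{insiders}, who value $o_1$ at $2n$ and $o_2$ at $1$. The other agents are \emph{outsiders}, who value $o_1$ at $m+1$ and $o_2$ at $-1$. This is an enlarged version of Example 2 in Okumura (2024). Let $\beta=(o_1,o_2,\varnothing)$. We show that, in either game, the unique equilibrium has everyone report $\beta$.

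Consider an equilibrium. By Theorem 1, an insider's payoff is at least $2n/n=2$, so she receives $o_1$ with positive probability. There are several insiders, so none receives $o_1$ surely, and hence none can secure it. By Lemma 1, each ranks $o_1$ first. Suppose that insider $a$ reports $(o_1,\varnothing,o_2)$. Then $S_a=\{o_1,\varnothing\}$ and $c_a(o_1)=1$. If $c_a(o_2)>0$, reporting $\beta$ would secure $o_1$. If $c_a(o_2)=0$, it would replace $\varnothing$ by $o_2$ in $S_a$. This is profitable, since $N_a(o_2)\leq N_a(\varnothing)$, as we see by moving $a$ from $o_2$ to $\varnothing$. Thus all insiders report $\beta$.

Suppose that at least $m+1$ agents other than $a$ report $\beta$. If $a$ holds $o_1$, one of them holds $\varnothing$, and exchanging these two types shows that $c_a(o_1)\geq 2$. Comparing the scores of $o_1$ and $\varnothing$, we find that $a$ can receive $o_1$ only by reporting $\beta$.

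An outsider who does not report $\beta$ therefore has a payoff of at most zero. Suppose that she switches to $\beta$, and that $k$ agents then report $\beta$. The type $o_1$ always goes to one of them. By symmetry, she receives $o_1$ with probability $1/k$ and $o_2$ with probability at most $m/k$. Her payoff is at least $1/k>0$. Hence everyone reports $\beta$. This profile is indeed an equilibrium. Any deviation forfeits $o_1$, so it pays at most $1$ to an insider and at most $0$ to an outsider.

With the refusal option, the expected number of copies kept is $1+(m+1)m/n=2$. Without it, an insider's payoff is $2+m/n\leq 3$, and an outsider's payoff is $1/n$. Consider the assignment that leaves $o_2$ unused and gives $o_1$ to a random insider with probability $1/2$ and to a random outsider otherwise. It pays $m$ to each insider and at least $(m+1)/(2n)$ to each outsider. Every payoff is multiplied by at least $m/3$.

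\end{document}
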